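# Decomposition Cardinality of Integer Matrices: Nearly Tight Approximation Bounds under Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can approximate the least number of consecutive ones matrices whose weighted sum is a given integer matrix with $M$ rows and largest entry $h$. Baatar, Hamacher, Ehrgott and Woeginger proved that this problem is strongly $NP$-hard. It was later shown to be $APX$-hard, while the known algorithms have ratios of order $\log h$ and of order $M$. We show that these orders are essentially best possible, assuming standard forms of the hardness of learning parity with noise (LPN). If sparse LPN with inverse polynomial noise is hard, no polynomial algorithm has ratio $o(\log h/\log\log h)$. If LPN with three unknowns per equation and constant noise is hard, no ratio below $2M/3$ is possible for any fixed $M\ge2$, even for polynomially bounded entries. Hardness of ordinary LPN with constant noise excludes every constant ratio. Without any assumption, we give a polynomial algorithm with ratio $M+2\sqrt{2M}$.

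**Keywords:** Decomposition of integer matrices, consecutive ones property, multileaf collimator sequencing, hardness of approximation, learning parity with noise.

# 1 Introduction

**Definition 1.1.** A **C1 matrix** is a binary matrix in which the ones of each row occupy an interval of columns, possibly empty. A **C1 decomposition** of a non-negative integer $M\times N$ matrix $A=(a_{\mu j})$ is a representation

$$A=\sum_{k=1}^{K}\alpha_kY^k \tag{1}$$

with C1 matrices $Y^k$ and positive integers $\alpha_k$. Its **decomposition cardinality** is $K$, and its **decomposition time** is $\sum_k\alpha_k$. The least possible cardinality is denoted by $\mathrm{OPT}(A)$.

We write $[\ell,r)$ for the binary row with ones in the columns $\ell\le j<r$. We call $z\cdot[\ell,r)$ an interval of weight $z$ with **ends** $\ell$ and $r$. The largest entry of $A$ is $h$. A row is **unimodal** if it is first non-decreasing and then non-increasing. Throughout, $\log$ is the binary logarithm.

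**Example 1.2.** We have

$$\begin{pmatrix}1&3&7&4\\5&7&6&0\end{pmatrix}
=1\begin{pmatrix}1&1&1&0\\1&1&0&0\end{pmatrix}
+2\begin{pmatrix}0&1&1&0\\0&1&1&0\end{pmatrix}
+4\begin{pmatrix}0&0&1&1\\1&1&1&0\end{pmatrix}.$$

Two coefficients produce at most three different positive entries, so this decomposition has minimum cardinality.

**Application 1.3 (Multileaf collimator sequencing).** In radiotherapy, $A$ prescribes the intensity across a beam. Each $Y^k$ describes a position of the collimator leaves, and $\alpha_k$ is the exposure time in that position. The cardinality counts how often the collimator has to be set up.

Baatar *et al.* (2005) showed that the decomposition time can be minimized in polynomial time. They also proved, in their Theorem 4.1, that computing $\mathrm{OPT}(A)$ is strongly $NP$-hard, even for one row. Collins *et al.* (2007) proved $NP$-hardness for one column, and Bansal *et al.* (2011) proved $APX$-hardness for one row. To our knowledge, no published lower bound on the approximation ratio goes beyond a fixed constant. The same is true of the related problem of finding a coupling of minimum support; see Wang (2026).

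The known upper bounds are much larger. Luan *et al.* (2007) obtained the ratio $O(\log h)$, and Biedl *et al.* (2011) improved the constant factor. For one row, Bansal *et al.* (2011) obtained the ratio $24/13$, and the ratio $3/2+\varepsilon$ was announced in the conference paper of Chen *et al.* (2006). Applied row by row, these give $24M/13$ and $(3/2+\varepsilon)M$.

In this paper we close most of the gap, under hypotheses on the difficulty of recognizing noisy linear equations modulo 2 in $n$ unknowns. The hypotheses are stated precisely in Section 4. The main result, Theorem 4.6, says the following about polynomial algorithms, even on matrices with unimodal rows.

- Assume that sparse LPN is hard with $n^{1+\delta}$ equations and noise rate $n^{-\delta}$, for some constant sparsity and some $\delta>0$. Then the ratio $c\log h/\log\log h$ cannot be achieved, for some $c>0$. The algorithms of Luan *et al.* and Biedl *et al.* are therefore optimal up to a factor $O(\log\log h)$.
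- Assume that, for some $\delta>0$, LPN with $n^{1+\delta}$ equations of three unknowns each is hard at every constant noise rate. Then, for each fixed $M\ge2$, no ratio below $2M/3$ can be achieved, even if $h$ is polynomially bounded in $N$.
- Assume that ordinary LPN is hard at every constant noise rate. Then no constant ratio can be achieved.

These hypotheses are stronger than $P\ne NP$. We do not prove that the above ratios are $NP$-hard to achieve, and we obtain nothing new for a single row.

In Section 2 we give an unconditional algorithm with ratio $M+2\sqrt{2M}$. It shows that the bound $2M/3$ is asymptotically tight up to a factor $3/2$. In Section 3 we construct two distributions of matrices whose decomposition cardinalities differ greatly. In Section 4 we show that telling them apart would refute the hypotheses.

# 2 Approximation Algorithm for Decomposition Cardinality

Put $a_{\mu0}=a_{\mu,N+1}=0$ and $\tilde a_{\mu j}:=a_{\mu j}-a_{\mu,j-1}$ for $j=1,\dots,N+1$.

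**Definition 2.1.** A **step** of $A$ is a pair $(\mu,j)$ with $\tilde a_{\mu j}\neq0$. Its **size** is $|\tilde a_{\mu j}|$. It goes **up** or **down** according to the sign of $\tilde a_{\mu j}$. We denote by $n_{\mu z}$ the number of steps of size $z$ in row $\mu$, and by $S$ the total number of steps.

A non-negative row with $\rho$ steps is a sum of at most $\rho$ weighted intervals. Indeed, let the first up step be in column $\ell$ and the first down step in column $r$. Subtracting $[\ell,r)$, weighted with the smaller of the two sizes, leaves a non-negative row with fewer steps. This is the extraction procedure of Baatar *et al.* (2005).

The next lemma is the usual way of combining decompositions of the rows; see Biedl *et al.* (2011).

**Lemma 2.2.** *Let $\Lambda$ be a finite set of labels with non-negative integer weights $z_\lambda$. Suppose that every row of $A$ is a sum of labelled intervals, where an interval with label $\lambda$ has weight $z_\lambda$ and each row uses $\lambda$ at most $C_\lambda$ times. Then $A$ has a C1 decomposition of cardinality at most $\sum_\lambda C_\lambda$.*

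*Proof.* For each $\lambda$ and $p=1,\dots,C_\lambda$, form the C1 matrix whose row $\mu$ is the $p$-th interval with label $\lambda$ in row $\mu$, or is zero if there is no such interval. Give it the coefficient $z_\lambda$, and omit all zero terms. □

**Lemma 2.3.** *Consider a C1 decomposition of cardinality $K$ in which $\kappa_z$ coefficients equal $z$. Then*

$$S\le2MK\qquad\text{and}\qquad 2S-\sum_{\mu,z}\min\{n_{\mu z},2\kappa_z\}\le2MK. \tag{2}$$

*Proof.* The non-empty intervals of the decomposition have at most $2MK$ ends altogether. Every step carries at least one end, which gives the first inequality. If a step carries exactly one end, its size is the coefficient of that interval. Hence at most $\min\{n_{\mu z},2\kappa_z\}$ steps of size $z$ in row $\mu$ carry exactly one end. All other steps carry at least two, which gives the second inequality. □

The algorithm treats the sizes that occur in many rows jointly and pays separately for everything else. Frequently occurring integers were exploited in a similar way by Woodruff (2006) for the minimum common integer partition problem.

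**Algorithm 2.4 (Sharing Frequent Step Sizes).**

**Input:** Matrix $A$ with $M\ge2$ rows.
**Output:** C1 decomposition of $A$.

1. Set $t:=\lceil\sqrt{2M}\rceil$. For each step size $z$, let $c_z$ be the $t$-th largest of $n_{1z},\dots,n_{Mz}$.
2. For each row $\mu$, with steps in the columns $j_1<\dots<j_\rho$, do the following.
   - For every $z$, mark $\min\{n_{\mu z},c_z\}$ steps of size $z$.
   - Select either all marked steps $j_p$ with odd $p$ or all those with even $p$, whichever are more numerous.
   - For each selected step $j_p$ of size $z$, subtract $z\cdot[j_p,j_{p+1})$ if the step goes up, and $z\cdot[j_{p-1},j_p)$ if it goes down.
3. Combine the subtracted intervals by Lemma 2.2, using the sizes as labels.
4. Apply the extraction procedure to each residual row, using a separate C1 matrix for each interval.

**Theorem 2.5.** *Algorithm 2.4 runs in polynomial time and finds a C1 decomposition of cardinality at most $(M+2\sqrt{2M})\,\mathrm{OPT}(A)$.*

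*Proof.* The running time is clear, and $t\le M$ because $M\ge2$.

The first step of a row goes up and the last goes down, so the intervals in the second instruction exist. On each of them the row is constant, with value at least the subtracted weight. The selected indices have equal parity. Therefore the intervals are disjoint, and each has one end at its own selected step and the other at an unselected step. It follows that the residual row is non-negative, that all selected steps disappear, and that no new step appears.

Let $P:=\sum_{\mu,z}\min\{n_{\mu z},c_z\}$ be the number of marked steps. At least half of them are selected, so the output has cardinality at most

$$\sum_zc_z+S-\frac P2 .$$

Apply Lemma 2.3 to an optimal decomposition, with $K=\mathrm{OPT}(A)$. Since $tc_z\le\sum_\mu n_{\mu z}$, we have $\sum_zc_z\le S/t\le2MK/t$. For each $z$, at most $t-1$ rows satisfy $n_{\mu z}>c_z$, and in the other rows all steps of size $z$ are marked. Hence

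$$P\ \ge\ \sum_{\mu,z}\min\{n_{\mu z},2\kappa_z\}-2(t-1)K .$$

By (2), this gives $S-P/2\le MK+(t-1)K$. The cardinality is thus at most $(M+2M/t+t-1)K\le(M+2\sqrt{2M})K$. □

This ratio is smaller than $24M/13$ for $M\ge12$, and smaller than $3M/2$ for $M>32$.

# 3 Decomposition of Matrices with Unimodal Rows

In this section we store $m$ integers as steps of a matrix. Independent random integers with many digits will require nearly $m$ C1 matrices. Integers that are sums of $s$ frequently reused parts will require only about $sm/(2M)$, because one C1 matrix can supply a part to two steps in every row. No complexity hypothesis is used here.

**Definition 3.1.** A **half-row** is an element of $\{1,\dots,M\}\times\{\text{left},\text{right}\}$. Let $b\in\mathbb Z_{\ge0}^m$, and let $\sigma$ assign a half-row to each $i\in\{1,\dots,m\}$. Then $A(b,\sigma)$ is the $M\times2m$ matrix whose row $\mu$ is

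$$\sum_{i:\ \sigma(i)=(\mu,\text{left})}b_i\cdot[i,m+1)\ +\sum_{i:\ \sigma(i)=(\mu,\text{right})}b_i\cdot[m+1,m+i+1).$$

Each row is non-decreasing on the first $m$ columns and non-increasing on the last $m$ columns, so it is unimodal. If $\sigma(i)=(\mu,\text{left})$, then $b_i=\tilde a_{\mu i}$. If $\sigma(i)=(\mu,\text{right})$, then $b_i=-\tilde a_{\mu,m+i+1}$. For fixed $\sigma$, the map $b\mapsto A(b,\sigma)$ is therefore injective.

**Example 3.2.** Let $M=2$ and $b=(3,5,6,7)$. Assign these numbers in turn to $(1,\text{left})$, $(1,\text{right})$, $(2,\text{left})$ and $(2,\text{right})$. Splitting them into the parts $1,2,4$ and joining intervals at the middle gives

$$\begin{pmatrix}3&3&3&3&5&5&0&0\\0&0&6&6&7&7&7&7\end{pmatrix}
=1\begin{pmatrix}[1,7)\\ [5,9)\end{pmatrix}
+2\begin{pmatrix}[1,5)\\ [3,9)\end{pmatrix}
+4\begin{pmatrix}[5,7)\\ [3,9)\end{pmatrix}.$$

From now on, the half-rows $\sigma(1),\dots,\sigma(m)$ are chosen uniformly at random, independently of each other and of all other data.

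**Lemma 3.3.** *Let $\Lambda$ be a finite set of labels with non-negative integer weights $z_\lambda$. Suppose that $b_i=\sum_{\lambda\in P_i}z_\lambda$ for sets $P_1,\dots,P_m\subseteq\Lambda$. Then, for $0<\varepsilon\le1$,*

$$\mathbb E\,\mathrm{OPT}(A(b,\sigma))\le\frac{1+\varepsilon}{2M}\sum_{i=1}^m|P_i|+\frac{|\Lambda|\ln(2M)}{\varepsilon}.$$

*Proof.* For a half-row $\omega$, let $C_{\lambda\omega}$ be the number of indices $i$ with $\lambda\in P_i$ and $\sigma(i)=\omega$. Put $C_\lambda:=\max_\omega C_{\lambda\omega}$.

Replace the interval of weight $b_i$ in Definition 3.1 by one copy of weight $z_\lambda$ for each $\lambda\in P_i$. Within a row, a left copy $[i,m+1)$ and a right copy $[m+1,m+i'+1)$ with the same label can be joined into one interval. After as many pairs as possible have been joined, each row uses $\lambda$ at most $C_\lambda$ times. By Lemma 2.2, $\mathrm{OPT}(A(b,\sigma))\le\sum_\lambda C_\lambda$.

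Let $d_\lambda$ be the number of indices $i$ with $\lambda\in P_i$. Then $C_{\lambda\omega}$ is binomial with parameters $d_\lambda$ and $1/(2M)$. Jensen's inequality gives

$$\exp(\varepsilon\,\mathbb EC_\lambda)\le\sum_\omega\mathbb E\exp(\varepsilon C_{\lambda\omega})\le2M\exp\Big((e^\varepsilon-1)\frac{d_\lambda}{2M}\Big).$$

Since $e^\varepsilon-1\le\varepsilon+\varepsilon^2$, we get $\mathbb EC_\lambda\le(1+\varepsilon)d_\lambda/(2M)+\ln(2M)/\varepsilon$. Summing over $\lambda$ completes the proof. □

**Lemma 3.4.** *Let $N\ge2$ and $H\ge1$ be integers, and let $K\ge0$. At most $(HN^{2M})^K$ matrices $A\in\{0,\dots,H-1\}^{M\times N}$ satisfy $\mathrm{OPT}(A)\le K$.*

*Proof.* Every such matrix is a sum of exactly $\lfloor K\rfloor$ C1 matrices with coefficients in $\{0,\dots,H-1\}$. Each row of a C1 matrix can be chosen in $N(N+1)/2+1\le N^2$ ways. □

For $0<\eta\le1/2$, an **$(L,\eta)$-noise number** is a random integer in $\{0,\dots,2^L-1\}$ whose $L$ binary digits are independent and equal to one with probability $\eta$. Put

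$$\varphi(\eta):=2\eta\log(2/\eta),$$

so that $\varphi(\eta)\to0$ as $\eta\to0$. The next lemma splits noise numbers into few parts from a small set. Its proof imitates the coding of gaps by the code of Elias (1975).

**Lemma 3.5.** *Let $L$ and $w$ be positive integers. There is a set $\mathcal F$ of fewer than $L2^{w+1}$ positive integers with the following property. Every $E\in\{0,\dots,2^L-1\}$ is the sum of a subset $F(E)\subseteq\mathcal F$, and for an $(L,\eta)$-noise number $E$,*

$$\mathbb E\max\{|F(E)|-1,0\}\le\frac{L\varphi(\eta)}w .$$

*Proof.* The gaps of $2^{j_1}+\dots+2^{j_r}$, where $j_1<\dots<j_r$, are the differences $j_p-j_{p-1}$ for $p=2,\dots,r$. Give a gap $g$ the cost $2\log(2g)$. Let $\mathcal F$ consist of the positive integers below $2^L$ whose gaps have total cost at most $w$.

We have $\sum_{g\ge1}2^{-2\log(2g)}=\pi^2/24<1/2$. Hence the sum of $2^{-\text{cost}}$ over all finite sequences of gaps, including the empty one, is less than 2. Consequently, fewer than $2^{w+1}$ sequences have cost at most $w$. A positive integer is determined by $j_1$ and its gaps, so $|\mathcal F|<L2^{w+1}$.

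Put $F(0):=\emptyset$. For $E>0$, scan the ones of $E$ from the lowest position and collect them into groups. Start a new group whenever adding the next one would raise the cost of the current group above $w$. The groups represent distinct elements of $\mathcal F$, which form $F(E)$. For every group except the last, its own gaps and the gap to the next group together cost more than $w$. Therefore $|F(E)|-1$ is at most the total gap cost of $E$ divided by $w$.

Suppose that $E$ has $r\ge1$ ones. Its $r-1$ gaps and the number $j_1+1$ are $r$ positive integers with sum at most $L$. By concavity of the logarithm, the total gap cost is at most $2r\log(2L/r)$. This expression, defined as zero at $r=0$, is concave in $r$. Since $\mathbb Er=\eta L$, its expectation is at most $L\varphi(\eta)$. □

We now fix the parameters of the construction. Let $0<\varepsilon<1/4$ and $0<\eta\le1/2$. Let $n,s,M,m,L,w$ be positive integers such that

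$$m\ \ge\ \frac{2M\ln(2M)}{\varepsilon^2}\,\tau,\qquad\text{where }\tau:=(n+1)(s+1)L2^{w+1}, \tag{3}$$

$$L\ \ge\ \frac{4M\log(2m)}{\varepsilon}. \tag{4}$$

Put

$$Q:=2^L,\qquad B:=\frac m{2M}\Big(s+\frac{L\varphi(\eta)}w\Big).$$

For $T\in\{0,\dots,Q-1\}^m$, define

$$A_T:=A(b,\sigma)\qquad\text{with }b_i:=T_i+sQ .$$

The entries of $A_T$ are smaller than $H:=m(s+1)Q$. By (3) we have $s+1\le m$, so (4) yields

$$\log\big(H(2m)^{2M}\big)\le L+(2M+2)\log(2m)\le(1+\varepsilon)L. \tag{5}$$

In particular, the largest entry of $A_T$ satisfies

$$L\le\log h\le2L. \tag{6}$$

**Proposition 3.6.** *Assume (3) and (4). Let $G\in\{0,1\}^{m\times n}$ have at most $s$ ones in each row.*

*(i) Let $X\in\{0,\dots,Q-1\}^n$, and let $E$ be a vector of $m$ independent $(L,\eta)$-noise numbers. For $T=(GX+E)\bmod Q$,*

$$\Pr\big[\mathrm{OPT}(A_T)\le(1+3\varepsilon)B\big]\ge\varepsilon/2 .$$

*(ii) For $T$ uniformly distributed on $\{0,\dots,Q-1\}^m$,*

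$$\Pr\big[\mathrm{OPT}(A_T)\le(1-\varepsilon)m\big]\le\varepsilon/16 .$$

*Proof.* (i) Take $\mathcal F$ from Lemma 3.5 and put $X_0:=0$. We use the labels and weights

$$\Lambda:=\{0,\dots,n\}\times\{0,\dots,s\}\times(\mathcal F\cup\{0\}),\qquad z_{(v,c,f)}:=X_v+cQ+f .$$

Then $|\Lambda|\le\tau$. Let $V_i$ be the support of row $i$ of $G$. Since $0\le(GX+E)_i<(s+1)Q$, there is $c_i\in\{0,\dots,s\}$ with

$$b_i=\sum_{v\in V_i}X_v+c_iQ+\sum_{f\in F(E_i)}f .$$

Let $v_i$ be the least element of $V_i$ and $f_i$ the least element of $F(E_i)$, taking zero if the set in question is empty. Define

$$P_i:=\{(v_i,c_i,f_i)\}\ \cup\ \{(v,0,0):v\in V_i\setminus\{v_i\}\}\ \cup\ \{(0,0,f):f\in F(E_i)\setminus\{f_i\}\}.$$

The listed labels are distinct, and their weights add up to $b_i$. Moreover,

$$|P_i|\le s+\max\{|F(E_i)|-1,0\}.$$

Apply Lemma 3.3 for each fixed $E$, and then average over $E$ by Lemma 3.5. With (3) we obtain

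$$\mathbb E\,\mathrm{OPT}(A_T)\le(1+\varepsilon)B+\frac{\tau\ln(2M)}\varepsilon\le(1+\varepsilon)B+\frac{\varepsilon m}{2M}\le(1+2\varepsilon)B .$$

By Markov's inequality, the probability in (i) is at least $\varepsilon/(1+3\varepsilon)\ge\varepsilon/2$.

(ii) Fix $\sigma$. By injectivity, $A_T$ is uniformly distributed over $2^{Lm}$ matrices. By Lemma 3.4 and (5), at most $2^{(1+\varepsilon)(1-\varepsilon)Lm}$ of them satisfy $\mathrm{OPT}(A_T)\le(1-\varepsilon)m$. The probability is thus at most $2^{-\varepsilon^2Lm}$. Conditions (3) and (4) give $\varepsilon^2m\ge1$ and $L\ge4/\varepsilon$. Hence the probability is at most $2^{-4/\varepsilon}\le\varepsilon/16$. □

# 4 Decomposition Cardinality is Hard to Approximate under LPN

We say that a randomized algorithm **approximates OPT within $\gamma$** if, with probability at least $2/3$, it returns a number between $\mathrm{OPT}(A)$ and $\gamma\,\mathrm{OPT}(A)$. It need not produce a decomposition.

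An **$\eta$-noise vector** is a binary vector whose entries are independent and equal to one with probability $\eta$. We allow algorithms to sample such vectors exactly. Simulating this with fair coins changes the probabilities below by exponentially small amounts.

**Definition 4.1.** Let $s,q,\eta$ be functions of $n$. An **$(s,q,\eta)$-tester** is a randomized polynomial algorithm with the following property. For all large $n$, every $G\in\{0,1\}^{q\times n}$ with at most $s$ ones per row, and every $x\in\{0,1\}^n$, it accepts $(G,y)$

- with probability at least $0.9$ if $y=(Gx+e)\bmod2$ for an $\eta$-noise vector $e$;
- with probability at most $0.1$ if $y$ is uniform on $\{0,1\}^q$.

Surplus equations can be ignored, so a tester for some $q$ gives a tester for every larger polynomially bounded $q$.

**Hypotheses 4.2.**

- **(H1) Sparse LPN with low noise.** There are a constant $s\ge3$ and a rational $\delta\in(0,1/2)$ such that no $(s,\lceil n^{1+\delta}\rceil,n^{-\delta})$-tester exists.
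- **(H2) 3-sparse LPN with constant noise.** There is a rational $\delta\in(0,1/2)$ such that, for every rational constant $\eta\in(0,1/2)$, no $(3,\lceil n^{1+\delta}\rceil,\eta)$-tester exists.
- **(H3) LPN with constant noise.** For every rational constant $\eta\in(0,1/2)$ and every polynomial $q$, no $(n,q,\eta)$-tester exists.

The usual decision versions of these assumptions take $G$ and $x$ at random. They imply the versions above, since a tester has to work for every $G$ and $x$.

LPN as a hardness assumption goes back to Blum *et al.* (1993), and its sparse form to Alekhnovich (2003). Sparse LPN with polynomially small noise was used by Applebaum *et al.* (2010), in a search version with $s=3$, and by Ragavan *et al.* (2024). For 3-sparse systems with constant noise, the polynomial algorithms known to us need about $n^{3/2}$ random equations; see Basu *et al.* (2026). Note that (H1) with $s=3$ implies (H2), because a tester can add noise to its input.

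We follow a strategy that Alekhnovich (2003) applied to matrix rigidity. Noisy codewords are assembled into an object that has a cheap representation and yet looks random, while counting shows that a random object has no such representation. Here the noisy codewords become the binary digits of integers. The digit-by-digit passage from LPN modulo 2 to LPN modulo $2^L$ is known; see Liu *et al.* (2024). We prove the form that we need.

Fix $G\in\{0,1\}^{m\times n}$ and $Q=2^L$. Choose the following vectors independently: $x^0,\dots,x^{L-1}$ uniformly from $\{0,1\}^n$, $\eta$-noise vectors $e^0,\dots,e^{L-1}$ of length $m$, and $U$ uniformly from $\{0,\dots,Q-1\}^m$. For $0\le j\le L$, let $\mathcal D_j$ be the distribution of

$$\Big(\sum_{p<j}2^p(Gx^p+e^p)+2^jU\Big)\bmod Q,$$

where the expression in parentheses is computed over the integers. Then $\mathcal D_0$ is uniform. The distribution $\mathcal D_L$ is that of Proposition 3.6(i), averaged over $X=\sum_p2^px^p$.

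For $0\le j<L$ and $y\in\{0,1\}^m$, define the random vector

$$T_j(G,y):=\Big(\sum_{p<j}2^p(Gx^p+e^p)+2^jy+2^{j+1}U\Big)\bmod Q,$$

with $x^p,e^p,U$ drawn afresh and independently of $y$.

**Lemma 4.3.** *If $y$ is uniform, then $T_j(G,y)$ has distribution $\mathcal D_j$. If $y=(Gx+e)\bmod2$ with uniform $x$ and an independent $\eta$-noise vector $e$, then $T_j(G,y)$ has distribution $\mathcal D_{j+1}$.*

*Proof.* In the first case, $y+2U$ is uniform modulo $Q$, which proves the claim.

In the second case, write $Gx+e=y+2z$ with an integer vector $z$. Then

$$2^jy+2^{j+1}U=2^j(Gx+e)+2^{j+1}(U-z).$$

Conditionally on $x$, $e$ and all $x^p,e^p$, the vector $U-z$ is uniform modulo $Q$. Hence $x$, $e$ and $(U-z)\bmod Q$ can take the roles of $x^j$, $e^j$ and $U$ in the definition of $\mathcal D_{j+1}$. □

Now let an approximation algorithm be given. For fixed $\varepsilon$, taking the median of a constant number of runs reduces its failure probability to at most $\varepsilon/16$. For $T\in\{0,\dots,Q-1\}^m$, define a random bit $\chi(T)$ as follows. Draw $\sigma$, run the amplified algorithm on $A_T$, and put $\chi(T)=1$ exactly if the returned number is at most $(1-\varepsilon)m$.

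**Algorithm 4.4 (Testing Noisy Equations by Decomposition).**

**Input:** $G\in\{0,1\}^{Rm\times n}$ and $y\in\{0,1\}^{Rm}$, where $R:=\lceil384L^2/\varepsilon^2\rceil$.
**Output:** Accept or reject.

1. Split $(G,y)$ into blocks $(G_r,y_r)$, $r=1,\dots,R$, of $m$ equations each.
2. For each $r$, with fresh randomness, choose $j\in\{0,\dots,L-1\}$, $x'\in\{0,1\}^n$ and $u\in\{0,1\}^m$ uniformly. Set
$$y_r':=(y_r+G_rx')\bmod2,\qquad\Delta_r:=\chi\big(T_j(G_r,y'_r)\big)-\chi\big(T_j(G_r,u)\big).$$
3. Accept if $\sum_r\Delta_r\ge\varepsilon R/(8L)$, and reject otherwise.

**Proposition 4.5.** *Fix a rational $\varepsilon\in(0,1/4)$. Let $s,M,m,L,w,\eta$ be polynomially bounded, efficiently computable functions of $n$ that satisfy (3) and (4) for large $n$. Suppose that, for large $n$, a polynomial algorithm approximates OPT on all matrices $A_T$ within*

$$\gamma:=(1-4\varepsilon)\,\frac{2M}{s+L\varphi(\eta)/w}. \tag{7}$$

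*Then Algorithm 4.4 is an $(s,Rm,\eta)$-tester.*

*Proof.* By (6), the matrices $A_T$ have encoding length polynomial in $n$. Hence the running time is polynomial.

Fix $G$ and a block $r$. Let $p_j$ be the probability that $\chi(T)=1$ when $T$ has the distribution $\mathcal D_j$ belonging to $G_r$. We have

$$\gamma(1+3\varepsilon)B=(1-4\varepsilon)(1+3\varepsilon)m\le(1-\varepsilon)m .$$

Thus Proposition 3.6(i) gives $p_L\ge\varepsilon/2-\varepsilon/16$. Proposition 3.6(ii) gives $p_0\le\varepsilon/16+\varepsilon/16$. Therefore $p_L-p_0\ge\varepsilon/4$.

If $y$ is uniform, then so is $y_r'$, and $\mathbb E\Delta_r=0$.

Suppose instead that $y=(Gx+e)\bmod2$ for a fixed $x$. Then $y_r'=(G_r(x+x')+e_r)\bmod2$, where $e_r$ is block $r$ of $e$ and $(x+x')\bmod2$ is uniform. By Lemma 4.3,

$$\mathbb E\Delta_r=\frac1L\sum_{j=0}^{L-1}(p_{j+1}-p_j)=\frac{p_L-p_0}L\ge\frac\varepsilon{4L}.$$

In both cases $\Delta_1,\dots,\Delta_R$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, the answer is wrong with probability at most

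$$\exp\Big(-\frac{\varepsilon^2R}{128L^2}\Big)\le\exp(-3)<0.05 .\qquad\square$$

It remains to choose the parameters.

**Theorem 4.6.** *The following statements hold for randomized polynomial algorithms, even on matrices with unimodal rows.*

*(a) Assume (H1). There is a constant $c>0$ such that OPT cannot be approximated within $c\log h/\log\log h$, even if this ratio is required only for sufficiently large $h$. Nor can it be approximated within $(MN)^c$.*

*(b) Assume (H2). For every fixed $M\ge2$ and every constant $\gamma_0$ with $1\le\gamma_0<2M/3$, there is a constant $d$ such that OPT cannot be approximated within $\gamma_0$ on $M\times N$ matrices with $h\le N^d$.*

*(c) Assume (H3). Then OPT cannot be approximated within any constant.*

*Proof.* In each case we show that an algorithm with the stated ratio would satisfy the assumption of Proposition 4.5, and would so yield a tester excluded by the hypothesis. All estimates are for large $n$. Recall that $A_T$ has $N=2m$ columns and unimodal rows.

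(a) Take $s$ and $\delta$ from (H1). Put $\eta:=n^{-\delta}$, $\beta:=\delta/6$ and

$$\varepsilon:=\tfrac18,\quad w:=1,\quad M:=\lceil n^\beta\rceil,\quad m:=\lceil n^{1+3\beta}\rceil,\quad L:=32M\lceil\log(2m)\rceil .$$

Condition (4) holds by definition. The right-hand side of (3) is $O(n^{1+2\beta}\log^2n)$, so (3) holds too. Since $L\varphi(\eta)=O(n^{\beta-\delta}\log^2n)$ tends to zero, (7) gives $\gamma\ge M/(s+1)$.

We have $L\le64M\log n$ and $\log L\ge\beta\log n$. By (6),

$$\frac{\log h}{\log\log h}\le\frac{2L}{\log L}\le\frac{128M}\beta. \tag{8}$$

With $c:=\beta/(128(s+1))$, it follows that $c\log h/\log\log h\le\gamma$. Also $(MN)^c\le n^{2c}\le\gamma$, because $MN\le n^2$ and $2c<\beta$. An algorithm with either ratio would therefore give a tester using

$$Rm=O(n^{1+5\beta}\log^2n)\le n^{1+\delta}$$

equations. This contradicts (H1).

(b) Take $\delta$ from (H2) and put $s:=3$. Choose a rational $\varepsilon\in(0,1/4)$ with $(1-4\varepsilon)\,2M/(3+\varepsilon)\ge\gamma_0$. Put

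$$m:=\lceil n^{1+\delta/2}\rceil,\quad w:=\Big\lceil\frac\delta4\log n\Big\rceil,\quad L:=\Big\lceil\frac{4M}\varepsilon\Big\rceil\lceil\log(2m)\rceil .$$

Then (4) holds. The right-hand side of (3) is $O(n^{1+\delta/4}\log n)$, so (3) holds as well.

The quotient $L/w$ is bounded independently of $n$. Hence there is a rational constant $\eta\in(0,1/2)$ with $L\varphi(\eta)/w\le\varepsilon$, and (7) gives $\gamma\ge\gamma_0$. By (6), $h\le2^{2L}\le N^d$ for $d:=4\lceil4M/\varepsilon\rceil$. An algorithm with ratio $\gamma_0$ on these matrices would give a tester using

$$Rm=O(n^{1+\delta/2}\log^2n)\le n^{1+\delta}$$

equations. This contradicts (H2).

(c) Let $\gamma_0\ge1$ be a constant. Choose a rational constant $\eta\in(0,1/2)$ with $288\varphi(\eta)\le1/(2\gamma_0)$. Put

$$s:=n,\quad\varepsilon:=\tfrac18,\quad w:=\lceil\log n\rceil,\quad M:=n^2,\quad m:=n^8,\quad L:=32M\lceil\log(2m)\rceil .$$

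Then (4) holds. The right-hand side of (3) is $O(n^7\log^2n)$, so (3) holds as well. Since $L\le288Mw$, we obtain

$$\gamma\ge\frac1{1/n+288\varphi(\eta)}\ge\gamma_0 .$$

The number $Rm$ is polynomially bounded. An algorithm with ratio $\gamma_0$ would thus contradict (H3). □

Part (b) applies to pseudo-polynomial algorithms, so it is a hardness statement in the strong sense, like the theorem of Baatar *et al.* (2005). Under (H2) it excludes ratios below $4/3$ for two rows and below $2$ for three rows. Together with Theorem 2.5, it places the best ratio for any fixed number $M\ge2$ of rows between $2M/3$ and $M+2\sqrt{2M}$.

In treatment planning one often minimizes the decomposition time first and the cardinality second. Let $\mathrm{OPT}^*(A)$ be the least cardinality among the C1 decompositions of minimum decomposition time.

**Corollary 4.7.** *Under (H1) there is a constant $c'>0$ such that no randomized polynomial algorithm approximates $\mathrm{OPT}^*$ within $c'\log h/\log\log h$ for all sufficiently large $h$. Under (H3) no such algorithm approximates it within any constant.*

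*Proof.* Let $A\neq0$, and obtain $A'$ by appending a row whose entries all equal $W:=MNh$. An optimal decomposition (1) of $A$ has at most $MN$ terms, each with coefficient at most $h$. Thus $\sum_k\alpha_k\le W$.

Append a row of ones to every $Y^k$. If $\sum_k\alpha_k<W$, add one more C1 matrix, with ones exactly in the new row and coefficient $W-\sum_k\alpha_k$. This is a decomposition of $A'$ with decomposition time $W$, which is minimum because $A'$ has an entry $W$. Conversely, deleting the new row turns any decomposition of $A'$ into one of $A$. Hence

$$\mathrm{OPT}(A)\le\mathrm{OPT}^*(A')\le\mathrm{OPT}(A)+1\le2\,\mathrm{OPT}(A).$$

The second statement now follows from Theorem 4.6(c). For the matrices in the proof of Theorem 4.6(a), the largest entry $W$ of $A'$ satisfies $L\le\log W\le3L$. With $c':=c/3$, inequality (8) gives $2c'\log W/\log\log W\le\gamma$. The first statement follows from Proposition 4.5 as before. □
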